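# Closed Form Solutions of Combinatorial Graph Laplacian Estimation Under General Topology Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimate of a combinatorial graph Laplacian is known explicitly when the graph is a tree and, more generally, when it is chordal. We determine all topologies for which it has a closed form, allowing radicals, exponentials and logarithms. They are the graphs that have none of $C_5$, $K_{2,3}$ and the wheel $W_4$ as an induced minor. On these graphs we compute the weights from independent quartic equations. We also treat the problem in which edge weights may vanish. For a single sample and any positive $\ell_1$ penalty, we give explicit formulas for both the edges and the weights of the estimate over all graphs. Finally, for every number of samples, we characterize the topologies on which this second problem has a piecewise closed form.

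## 1. Introduction

Many methods of graph signal processing start from a weighted graph that must be learned from data. Let $x_1,\dots,x_N\in\mathbb R^n$ be samples, let $S=\frac1N\sum_i x_ix_i^T$, and let $G$ be a connected topology. A standard estimator [1] solves

$$\underset{L}{\text{minimize}}\quad -\log|L|_\dagger+\operatorname{trace}(LS)+\alpha\|L\|_{1,\mathrm{off}}\tag{1}$$

over the combinatorial graph Laplacians (CGLs) on $G$. Here $|L|_\dagger$ is the product of the $n-1$ largest eigenvalues. We say that the support is *prescribed* if every edge of $G$ must have positive weight, and *free* if weights may vanish.

Lu and Ortega [2] asked for conditions on $G$ under which (1) has a closed form solution. Their main theorem, for prescribed support, states that being a tree is sufficient. We consider two questions. 1) Exactly which topologies admit a closed form? 2) What changes when the support is free and there are few samples?

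We make three contributions. First, we give a necessary and sufficient condition for prescribed support, with the formula whenever one exists (Theorem 1). Second, we solve the free support problem on the complete graph from one sample, for every $\alpha>0$ (Theorem 2). Third, we give a necessary and sufficient condition for free support, for every $\alpha>0$ and every $N$ (Theorem 3).

The closest earlier results come from Hüsler–Reiss models, which have the same likelihood equations. Hentschel, Engelke and Segers [3] solved these equations on chordal graphs. Améndola, Coons, Grosdos and Röttger [4] gave a closed formula for that case, proved that the algebraic degree is multiplicative under gluing along cliques, and computed it in examples. Our gluing step is their decomposition. A degree alone does not decide whether a closed form exists, and to our knowledge the conditions in Theorems 1 and 3 are new.

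Several ideas come from ordinary Gaussian models. Reducing to one equation by adding a missing edge is due to Uhler [5] and was extended by Metya [6]. The equivalence of chordality and degree one was proved in [7] using induced subgraphs. Galois theory was applied to individual likelihood equations in, for example, [8].

For one sample and $\alpha=0$, Truell et al. [9] showed that the estimate over all graphs is the path through the sorted data. Ying, Cardoso and Palomar [10] showed that the estimate is a complete graph when $\alpha$ is large. For one sample, Theorem 2 gives the whole regularization path between these extremes.

Section 2 fixes the notation and the meaning of closed form. Section 3 treats prescribed support and includes a case study. Section 4 treats free support, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n$ nodes. Put $\xi_{st}=e_s-e_t$ and $L(u)=\sum_{e\in E}u_e\xi_e\xi_e^T$. The data enter (1) only through

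$$d_{st}=\xi_{st}^TS\xi_{st}+2\alpha=\frac1N\sum_{i=1}^N\big(x_i(s)-x_i(t)\big)^2+2\alpha,\tag{2}$$

since the objective is $\mathcal J(u)=-\log|L(u)|_\dagger+\sum_e u_ed_e$. The solution of [2] for trees is $u_e=1/d_e$.

The Hessian of $\mathcal J$ is positive definite on the convex set of real vectors $u$ for which $L(u)$ is positive semidefinite of rank $n-1$. The gradient has entries $d_e-R_e(u)$, where $R_{st}=\xi_{st}^TL^\dagger\xi_{st}$ is the effective resistance. Thus weights $u\ge0$ with connected support are optimal if and only if

$$R_e(u)\le d_e\quad\text{for all }e\in E,\qquad\text{with equality whenever }u_e>0.\tag{3}$$

For $\alpha>0$, the free support problem has a unique solution; see [11] for this and for (3).

The map $u\mapsto(R_e(u))_{e\in E}$ is an analytic diffeomorphism from the positive orthant onto a connected open cone $\mathcal D_G$. The prescribed support problem has a solution exactly when $d\in\mathcal D_G$. That solution is the inverse map $u(d)$, which is an algebraic function.

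A function of variables $y$ has a *closed form* near a point if it is obtained there from $y$ and complex constants by finitely many arithmetic operations, roots, exponentials and logarithms. A nonzero polynomial $P\in\mathbb C[y][z]$ is *solvable* if its Galois group over $\mathbb C(y)$ is solvable. A function, or an element algebraic over $\mathbb C(y)$, is *solvable* if it is a root of such a polynomial. Rational expressions in solvable elements are solvable. We use two classical facts, whose proofs are recalled in Appendix A.1.

**Lemma 1.**

(a) *An analytic algebraic function on a connected open set has a closed form near some point if and only if it is solvable. In that case radicals suffice.*

(b) *Let $\bar P\neq0$ be obtained from $P\in\mathbb C[y][z]$ by substituting polynomials for the variables $y$. The Galois group of $\bar P$ is a quotient of a subgroup of the group of $P$. If $\deg_z\bar P=\deg_z P$ and $P$ has a solvable root, then so does $\bar P$.*

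The $d_e$ are independent affine functions of $S$. Also, $d\in\mathcal D_G$ on a nonempty open set of positive definite $S$, as one sees from $S=L^\dagger-\alpha I+(\alpha+1)\mathbf 1\mathbf 1^T$ with small weights. By Lemma 1, closed form in $S$ and closed form in $d$ are therefore equivalent.

An *induced minor* of $G$ is obtained by deleting nodes and contracting edges. The wheel $W_4$ is a four-cycle together with a hub adjacent to its four nodes. A *block* is a bridge or a maximal 2-connected subgraph. A *lens* consists of two disjoint nonempty cliques with no edges between them, and two nonadjacent nodes joined to every node of both cliques. The smallest lens is $C_4$. Lenses are the two-page "deleted-spine clique books" of [6].

## 3. Cyclic Graph Weight Estimation

We express the solution through smaller node sets in Section 3.1, obtain the formula and the main theorem in Section 3.2, and apply them in Section 3.3.

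### 3.1. Representation of CGL with Kron Reductions

Let $\Gamma=(R_{ij})$ be the resistance matrix of $L$. For $U\subset V$, let $\Pi_U$ be the orthogonal projector onto the zero-sum vectors supported on $U$. The Kron reduction of $L$ onto $U$ is the Schur complement that eliminates $V\setminus U$. It is a CGL with the same resistances on $U$ [12]. Padded with zeros, it therefore equals

$$M_U=\big(-\tfrac12\Pi_U\Gamma\Pi_U\big)^\dagger .$$

Fix $o\in U$ and put

$$\Delta_U=\det\big[\tfrac12(\Gamma_{io}+\Gamma_{jo}-\Gamma_{ij})\big]_{i,j\in U\setminus o}.\tag{4}$$

The matrix in (4) is the inverse of the submatrix of $M_U$ indexed by $U\setminus o$. Hence the weight of a pair $st$ in $M_U$ is $\partial\log\Delta_U/\partial\Gamma_{st}$.

Suppose that $V=C\sqcup A_1\sqcup\dots\sqcup A_r$, with no edges between different sets $A_i$. Eliminating $A_i$ subtracts from $L$ a matrix that does not depend on which other sets $A_j$ have been eliminated. It follows that

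$$L=\sum_{i=1}^rM_{C\cup A_i}-(r-1)M_C.\tag{5}$$

### 3.2. Closed Form Solution

Let $d\in\mathcal D_G$, so that the solution satisfies $\Gamma_e=d_e$ on $E$. If $G$ is complete, then $L=M_V$ is a rational function of $d$.

Next suppose that $C$ in (5) is a clique. Then $M_C$ is rational in $d$. Each $M_{C\cup A_i}$ has positive weights exactly on the edges of $G[C\cup A_i]$, and its resistances on those edges are $d_e$. It is therefore the solution for that subgraph. So closed forms are preserved by gluing along cliques.

Now suppose that $C$ contains nonadjacent nodes $s,t$, and that adding the edge $st$ makes every $C\cup A_i$ a clique. The only unknown in (5) is $z=\Gamma_{st}$. Put $q_0(z)=\Delta_C$ and $q_i(z)=\Delta_{C\cup A_i}$. The weight of $st$ in $L$ is zero, so

$$\Phi(z):=\sum_{i=1}^r\frac{q_i'(z)}{q_i(z)}-(r-1)\frac{q_0'(z)}{q_0(z)}=0.\tag{6}$$

For a lens we have $C=\{s,t\}$, $r=2$ and $q_0=z$. Choosing $o\in A_i$ in (4) shows that $q_1,q_2$ are quadratics with negative leading coefficients. Let $z^4-e_1z^3+e_2z^2-e_3z+e_4$ be the monic multiple of $q_1q_2$. Then (6) becomes

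$$3z^4-2e_1z^3+e_2z^2-e_4=0.\tag{7}$$

It remains to select the root. Both $q_i$ are positive at the true value $z^*$. Between the roots of $q_i$ the matrix in (4) is positive definite, which forces $z>0$. Thus the roots of $q_1q_2$ satisfy $0\le\rho_1\le\rho_2<z^*<\rho_3\le\rho_4$.

Rolle's theorem for $q_1q_2/z$ gives a root of (7) in $[\rho_3,\rho_4]$. If $\rho_1>0$, it also gives one in $[\rho_1,\rho_2]$, and there is a negative root because $e_4>0$. If $\rho_1=0$, then $0$ is a double root. In both cases $z^*$ is the **second largest root** of (7), and

$$L=M_{A_1\cup\{s,t\}}+M_{A_2\cup\{s,t\}}-\xi_{st}\xi_{st}^T/z^*.\tag{8}$$

For example, $C_4$ with all $d_e=1$ gives $z^2(3z-4)(z-4)=0$. Then $z^*=4/3$, and every weight is $3/4$.

Our main result is that these constructions account for every closed form.

**Theorem 1.** *For a connected topology $G$ with prescribed support and any $\alpha\ge0$, the following are equivalent.*

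1. *The solution of (1) has a closed form in $S$.*
2. *None of $C_5$, $K_{2,3}$, $W_4$ is an induced minor of $G$.*
3. *$G$ is obtained from complete graphs and lenses by repeatedly gluing along cliques.*

*When they hold, the solution is given by (5), (7) and (8), with one quartic for each lens. The solution is rational in $S$ if and only if $G$ is chordal.*

We have just shown that 3 implies 1. The rest is proved in Appendices A.2–A.4.

### 3.3. Case Study: Line Graphs and Grids

A Laplacian with self-loops is a principal submatrix of the CGL of a graph $G^+$, in which a new node $0$ is joined to the nodes that carry loops. The estimation problem is the same, with $d_{0k}=S_{kk}$. Theorem 1 applied to $G^+$ therefore covers any set of self-loops, extending the one-loop result of [2].

For a line graph with loops at $k_1<\dots<k_r$, the graph $G^+$ is glued from edges and from cycles of lengths $k_{i+1}-k_i+2$. A closed form exists exactly when consecutive loops are at distance at most two.

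A 4-connected pixel grid with two rows is glued from four-cycles, so its solution is given by one quartic per square. A grid with at least three rows and three columns contains a chordless 8-cycle, so it has no closed form.

If both sides have at least four pixels, then no individual weight has a closed form. Indeed, every edge then lies on a chordless 8-cycle. By Lemma 2 below, a closed form for its weight would give one for an edge of $C_8$. By symmetry it would give one for all edges of $C_8$, contrary to Theorem 1.

## 4. Weight Estimation with Free Support

Throughout this section $\alpha>0$.

### 4.1. Closed Form Solution from a Single Sample

Let $N=1$ and let $G$ be complete, so that no topology is imposed. Write the entries of the sample as $x_1\le\dots\le x_n$. Define a graph $H$ by joining $i<j$ when

$$c_{ij}:=\sum_{i<k<j}(x_k-x_i)(x_j-x_k)<\alpha.\tag{9}$$

The number $c_{ij}$ is nondecreasing as the interval $[i,j]$ grows, and $c_{j-1,j}=0$. So for $j\ge2$ the earlier neighbors of $j$ form a nonempty interval $I_j=\{a_j,\dots,j-1\}$, and $I_j\cup\{j\}$ is a clique of $H$. Let $\mu_j$ be the mean of the $x_i$ over $I_j$, and put

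$$\nu_j=\alpha+\sum_{i\in I_j}(x_i-\mu_j)^2,\qquad \gamma_j=\frac{x_j-\mu_j}{\nu_j},\qquad \varphi_j(t)=\frac1{|I_j|}+\gamma_j(t-\mu_j).$$

Finally, define

$$b_j=e_j-\sum_{i\in I_j}\varphi_j(x_i)e_i,\qquad \sigma_j=\alpha\big(1+\varphi_j(x_j)\big),\qquad L=\sum_{j=2}^n\frac{b_jb_j^T}{\sigma_j}.\tag{10}$$

**Theorem 2.** *For every sample $x\in\mathbb R^n$ and every $\alpha>0$, the solution of (1) over all CGLs is the matrix $L$ in (10). Its edges of positive weight are exactly the pairs satisfying (9).*

Formula (10) is a sequential regression form of the chordal solution. The substance of the theorem is that (9) identifies the optimal support.

*Proof.* Write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. We have

$$|I_j|\,\nu_j\,\varphi_j(t)=\alpha+\sum_{k\in I_j}(x_k-t)(x_k-x_j).$$

The right side equals $\alpha-c_{ij}$ at $t=x_i$, for $i=a_j$ and for $i=a_j-1$. Since $\gamma_j\ge0$,

$$\varphi_j(x_i)>0\ \text{ for } i\ge a_j,\qquad \varphi_j(x_i)\le0\ \text{ for } i<a_j.\tag{11}$$

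Direct calculation gives $b_j^T\mathbf 1=0$ and $b_j^Tx=\alpha\gamma_j$. The vectors $b_2,\dots,b_j$ form a basis of the zero-sum vectors on $\{1,\dots,j\}$. Hence $L$ is positive semidefinite with kernel spanned by $\mathbf 1$, and it is supported on $H$. We verify (3) and then the signs of the weights.

*Resistances.* Put $K=\alpha I+xx^T$ and $Z_{ij}=\xi_{ij}^T(K-L^\dagger)\xi_{ij}$. Thus $Z_{ii}=0$, and $Z_{ij}=d_{ij}-R_{ij}$ for $i\neq j$.

Up to an additive constant, the $i$th entry of $Kb_j$ is $\alpha(b_j(i)+\varphi_j(x_i))$. By (11), this is $-\alpha\varphi_j(x_i)_-$ for $i<j$, and it is $\sigma_j$ for $i=j$. Also $b_k^TL^\dagger b_j$ is $0$ for $k\ne j$ and $\sigma_j$ for $k=j$. Therefore $L^\dagger b_j$ is constant on $\{1,\dots,j-1\}$, and its $j$th entry is larger by $\sigma_j$.

Since $Zb_j+2(K-L^\dagger)b_j$ is a multiple of $\mathbf 1$, there is a constant $\kappa_j$ such that

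$$Z_{ij}=\sum_{k\in I_j}\varphi_j(x_k)Z_{ik}+2\alpha\,\varphi_j(x_i)_-+\kappa_j\qquad(i\le j).\tag{12}$$

Assume inductively that, on the first $j-1$ nodes, $Z$ is nonnegative and vanishes on the edges of $H$. Then (12) gives $Z_{ij}=\kappa_j$ for $i\in I_j$. Taking $i=j$ now gives $2\kappa_j=0$. By (11) and (12), $Z_{ij}\ge0$ for all $i<j$. Thus $R_{ij}\le d_{ij}$ for all pairs, with equality on $H$.

*Reflection.* Apply the construction to $-x$, with the nodes in reverse order. This does not change $d$ or $H$. Both resulting matrices are stationary points of $\mathcal J$ among real weights on $H$. By strict convexity they are equal.

*Weights.* For $k\in I_l$, formula (10) gives $u_{kl}=g_l(x_k)$, where

$$g_l(t)=\frac{\varphi_l(t)}{\sigma_l}-\sum_{j>l}\frac{\varphi_j(x_l)_+\,\varphi_j(t)_+}{\sigma_j}.$$

If $l$ is the last neighbor of $k$, the sum vanishes at $t=x_k$, so $u_{kl}>0$. By reflection, the edge from a node to its first earlier neighbor also has positive weight.

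Fix $1<l<n$. The function $g_l$ is concave. It is differentiable at $x_l$, and (10) together with $b_j^Tx=\alpha\gamma_j$ gives

$$g_l(x_l)=\frac1\alpha-L_{ll},\qquad g_l'(x_l)=\frac{(Lx)_l}{\alpha}.$$

By reflection, the weights from $l$ to its later neighbors $k$ are the values at $x_k$ of another concave function. That function has the same value and the same derivative at $x_l$. The two functions therefore join at $x_l$ to form one concave function, which gives all the weights at $l$.

This function is positive at the first and last neighbors of $l$, and hence at all its neighbors. The only remaining edges end at $n$, and $n$ is the last neighbor of their other endpoint. So all weights on $H$ are positive, and (3) proves optimality. ∎

The estimate is complete exactly when $\alpha>c_{1n}$. It is the sorted path exactly when $\alpha\le\min_i c_{i,i+2}$, and then (10) reduces to $u_e=1/d_e$.

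As an intermediate example, take $x=(0,1,2,3)$ and $\alpha=2$. Only the edge $14$ is absent, and the weights are $u_{12}=u_{34}=1/6$, $u_{23}=2/15$ and $u_{13}=u_{24}=1/24$.

### 4.2. Topologies with a Piecewise Closed Form

With free support, the formula may depend on the region in which the data lie. We say that the solution has a *piecewise closed form* if its weights have closed forms in the samples near every point of a dense open subset of $\mathbb R^{n\times N}$.

**Theorem 3.** *Fix $\alpha>0$ and $N\ge1$. The free support solution on a connected topology $G$ has a piecewise closed form if and only if every block $B$ of $G$ satisfies one of the following:*

- *$B$ has at most four nodes;*
- *$B$ is complete and $N=1$.*

*In that case finitely many formulas in radicals give the solution for all data.*

*Proof of sufficiency.* By the matrix-tree theorem, $\mathcal J$ is, up to a constant, the sum of the objectives of the blocks. Theorem 2 handles complete blocks when $N=1$. A block with at most four nodes has at most 38 connected spanning subgraphs, and each satisfies condition 2 of Theorem 1. Evaluate the formula for each subgraph, and keep a nonnegative candidate that satisfies (3). ∎

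Necessity is proved in Appendix A.5.

## 5. Conclusion

We have characterized the topologies on which CGL estimation has a closed form. With prescribed support they are the graphs glued from complete graphs and lenses, and equations of degree four suffice. With free support and a positive penalty, the blocks must have at most four nodes. The one exception is a complete block with a single sample, for which we gave the whole regularization path. The negative results concern exact formulas valid on open sets of data. They do not exclude formulas for special data, or approximations.

## Appendix

### A.1. Proof of Lemma 1

(a) This goes back to Liouville; see [13]. Solvable functions are expressible by radicals, by Galois theory.

Conversely, a closed form places $f$ in the last field of a tower $\mathbb C(y)=F_0\subset\dots\subset F_r$ of differential fields of meromorphic germs. Here $F_{i+1}=F_i(\zeta)$, and either all partial derivatives $\partial\zeta$ lie in $F_i$, or all $\partial\zeta/\zeta$ do. Let $\mathfrak G_i$ be the Galois group over $F_i$ of the minimal polynomial of $f$ over $F_0$.

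If $\zeta$ is transcendental over $F_i$, then $\mathfrak G_{i+1}=\mathfrak G_i$. If it is algebraic of degree $k$, then $k\zeta-\operatorname{Tr}\zeta$ or $\zeta^k/\operatorname{Norm}\zeta$ has zero derivatives and is constant. The extension is then trivial or radical, so $\mathfrak G_{i+1}$ is normal in $\mathfrak G_i$ with cyclic quotient.

Hence some term of the derived series of $\mathfrak G_0$ lies in $\mathfrak G_r$. This normal subgroup fixes $f$, so it fixes all conjugates of $f$ and is trivial.

(b) After a change of variable $z\mapsto c+1/z$, we may assume that the leading coefficient survives the substitution. Localize $\mathbb C[y]$ at the kernel of the substitution. A decomposition subgroup of the Galois group maps onto the Galois group of the residue extension [14, Ch. VII, §2]. That extension contains the roots of $\bar P$, and enlarging the base field only passes to a subgroup. For the last assertion, apply this to a solvable irreducible factor of $P$, whose degree is also preserved. ∎

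### A.2. Passing to Induced Minors

**Lemma 2.** *If all weights of the prescribed support solution on $G$ are solvable, then the same holds on every connected induced minor of $G$. For a connected induced subgraph, this holds for each weight separately. The same statements hold with "rational" in place of "solvable".*

*Proof.* It suffices to obtain $G'$ by deleting one non-cut node or by contracting one edge. Fix positive weights $u'$ on $G'$, with resistance matrix $\Gamma'$. In each case we construct weights on $G$, depending on $\epsilon>0$, and coordinates $(d',\eta,\tau)$ that generate $\mathbb C(d)$. As $\epsilon\to0$, we will have $d'\to(\Gamma'_e)_{e\in E(G')}$ and $\tau\to0$. The limit of $\eta$ can be chosen anywhere in an open set.

*Deleting $v$.* Let $A$ be the neighborhood of $v$, and fix $a_0\in A$. Give $va$ the weight $\epsilon\lambda_a$, where $\lambda>0$ and $\sum_a\lambda_a=1$. Use $u'$ on the other edges. Take $d'$ to be the data on $G'$, and put

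$$\tau=1/d_{va_0},\qquad \eta_a=d_{va}-d_{va_0}\quad(a\ne a_0).$$

The Kron reduction onto $V\setminus v$ is $L(u')+O(\epsilon)$. Block inversion gives

$$R_{va}=\epsilon^{-1}+(\Gamma'\lambda)_a-\tfrac12\lambda^T\Gamma'\lambda+O(\epsilon).$$

So $\eta_a\to(\Gamma'\lambda)_a-(\Gamma'\lambda)_{a_0}$. This affine function of $\lambda$ is injective, because $\Gamma'$ is negative definite on zero-sum vectors. Its image is therefore open.

*Contracting $st$.* Give $st$ the weight $1/\epsilon$. For each common neighbor $a$ of $s$ and $t$, split the corresponding weight of $u'$ into positive parts $u_{sa}$ and $u_{ta}$. Use $u'$ on the other edges. Let $d'$ consist of the data other than $d_{st}$ and these $d_{ta}$, and put

$$\tau=d_{st},\qquad \eta_a=\frac{d_{sa}+d_{st}-d_{ta}}{2d_{st}}.$$

As $\epsilon\to0$, the edge $st$ is shorted, so $d'$ and $\tau$ have the required limits. The number $\eta_a$ is the potential at $a$ when $s$ and $t$ are held at $0$ and $1$. Thus $\eta_a=(B^{-1}w)_a$, where $B$ is the submatrix of $L$ on $V\setminus\{s,t\}$ and $w$ lists the weights at $t$. The matrix $B$ depends only on $u'$, and every principal submatrix of $B^{-1}$ is invertible. Varying the splits therefore moves $\eta$ through an open set.

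In both cases a weight $u'_e$ equals one weight of $G$ or a sum of two. So it satisfies a solvable equation $P(d',\eta,\tau,u'_e)=0$, and we may assume that $\tau$ does not divide $P$.

Let $\epsilon\to0$. For each $u'$, the limiting equation holds on an open set of $\eta$, hence for all $\eta$. Choose a constant $\eta_0$ such that $P(d',\eta_0,0,z)$ is a nonzero polynomial. It has $u'_e$ as a root and is solvable by Lemma 1(b). If $P$ has degree one in $z$, then $u'_e$ is rational. ∎

### A.3. The Obstructions

For Theorem 3 we need the obstructions to persist for a single sample.

**Lemma 3.** *Let $G$ be $K_{2,3}$, $W_4$, or $C_n$ with $n\ge5$. There are a rational function $z$ of the weights and a polynomial $P$ with $P(d,z)=0$ on $\mathcal D_G$, such that $P$ has no solvable root over $\mathbb C(d)$. After the substitution (2), for any $N\ge1$ and $\alpha>0$, it also has no solvable root over the field of rational functions of the samples.*

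*Proof.* By Lemma 1(b), it suffices to show that the substitution with $N=1$ preserves the degree of $P$ and leaves no solvable root. The case of general $N$ specializes to this one when all samples are equal. Our equations are homogeneous, so we may give $\alpha$ any positive value or treat it as a variable.

We use two standard facts. A solvable transitive group of degree five has order dividing 20. A solvable 2-transitive group has prime power degree.

*The graphs $K_{2,3}$ and $W_4$.* We use (6), with each $A_i$ a single node, and take $P=q_0q_1\cdots q_r\Phi$. For $K_{2,3}$ we have $C=\{s,t\}$ and $r=3$, and $P$ has degree six. For $W_4$ the set $C$ also contains the hub, $r=2$, and $P$ has degree five. (The latter is the known quintic of the Gaussian four-cycle; see [6].)

Specialize further to $2\alpha=1$, $x(s)=-\frac12$, $x(t)=\frac12$, and the value $0$ at the hub. Let $y_i$ be the value at $A_i$. Up to constant factors, (4) gives $q_i=f+\theta_ig$ for $i\ge1$, as follows.

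| | $q_0$ | $f$ | $g$ | $\theta_i$ | $f'g-fg'$ |
|---|---|---|---|---|---|
| $K_{2,3}$ | $z$ | $z(z-5)$ | $z-1$ | $-4y_i^2$ | $z^2-2z+5$ |
| $W_4$ | $z(z-5)$ | $z(z-4)$ | $(z-1)(z-5)$ | $y_i^2$ | $-2z^2+10z-20$ |

The polynomials in the last column have no real roots. At $\theta=0$, the function $\Phi$ is respectively

$$\frac1z+\frac3{z-5}\qquad\text{and}\qquad\frac1z+\frac2{z-4}-\frac1{z-5},$$

and it has only real zeros and poles.

We claim that the numerator of $\Phi$ in lowest terms is irreducible over $\mathbb C(\theta)$, both when all $\theta_i$ are variables and when $\theta_r=0$. Write $\Phi=q_1'/q_1+A/B$, with $A,B$ coprime and independent of $\theta_1$. The numerator is

$$(Bf'+Af)+\theta_1(Bg'+Ag).$$

If it were reducible, Gauss's lemma would give a factor of positive degree in $z$ that is independent of $\theta_1$. At a root $z_0$ of this factor both brackets vanish, so $f'g-fg'$ vanishes at $z_0$. Then $z_0$ is a nonreal constant and $\Phi(z_0)=0$ identically in $\theta$. This is impossible at $\theta=0$, which proves the claim.

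The poles of $\Phi$ are simple, and their residues have nonzero sum. The degree of the numerator is therefore one less than the number of poles. When all $\theta_i$ are variables, this shows that $P$ is irreducible, of degree six or five. When $\theta_r=0$, it shows that $P$ has an irreducible factor of degree five or three, respectively.

By Lemma 1(b), the transitive group of the sextic has order divisible by five. It contains a 5-cycle, so it is 2-transitive and not solvable. The transitive group of the quintic has order divisible by three, so it is not solvable either. Adjoining the square roots $y_i$ cannot make a root solvable.

*Cycles.* Put $z=4/\sum_iu_i^{-1}$ and $y_i=1-z/(2u_i)$. The series and parallel laws give

$$y_i^2=1-zd_i,\qquad \sum_{i=1}^ny_i=n-2.$$

For positive integers $\pi=(n_1,\dots,n_r)$ with sum $n$ and $r\ge3$, let $\ell$ be the number of entries equal to one, and define

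$$P_\pi(z)=z^{-\ell}\prod_{\varepsilon\in\{\pm1\}^r}\Big(n-2-\sum_{i=1}^r\varepsilon_in_i\sqrt{1-zd_i}\Big).$$

Exactly $\ell$ factors vanish at $z=0$, so $P_\pi$ is a polynomial in $z$ and the $d_i$. We take $P=P_{(1,\dots,1)}$.

Substitute $d_i=\beta+\delta_i^2$, where $\beta=2\alpha$ is a variable and $\delta$ is generic subject to $\sum_in_i\delta_i=0$. For $P$, this is the single sample substitution, with $\delta_i$ the differences along the cycle.

The $\delta_i^2$ are distinct. So no sum $\sum_i\varepsilon_in_i\sqrt{\beta+\delta_i^2}$ vanishes identically, since it has a branch point at $\beta=-\delta_1^2$. Thus $P_\pi$ retains its degree $2^{r-1}-\ell$. At $\delta=0$, each of the $\ell$ vanishing factors has derivative $(n-2)\beta/2$ at $z=0$. Evaluation at $\delta=0$ therefore shows that $P_\pi(0)\ne0$, and also that $P_\pi(1/\beta)\ne0$.

We claim that all roots of $P_\pi$ are conjugate over $\mathbb C(\delta,\beta)$. Given a root $z$, let $y_i$ be the signed square roots in a vanishing factor. Choose $\omega$ with $\omega^2=-z$, and put $p_i=y_i+\omega\delta_i$. Then $p_i(y_i-\omega\delta_i)=1-\beta z\neq0$, and hence

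$$\sum_in_ip_i=n-2,\qquad (1-\beta z)\sum_i\frac{n_i}{p_i}=n-2,\qquad 2\omega\delta_i=p_i-\frac{1-\beta z}{p_i}.$$

These equations express $z,\beta,\delta$ as fixed rational functions of $p_1,\dots,p_{r-1},\omega$. The field $\mathbb C(\delta,\beta)$ has transcendence degree $r$, so these $r$ elements are algebraically independent. For any two roots there is therefore an isomorphism matching the two tuples. It fixes $\delta,\beta$ and sends one root to the other, which proves the claim.

Consider the quintic $P_{(n-3,1,1,1)}$ and the cubic $P_{(n-3,2,1)}$. By the claim, each is irreducible or a multiple of a power of a linear polynomial. At $\delta=0$, each has the two distinct roots given by

$$1-\beta z=\frac{(n-2)^2}{j^2},\qquad j=n,\ n-4.$$

So both are irreducible.

When two of the last three $\delta_i$ are made equal, the quintic acquires the roots of the cubic. By Lemma 1(b), its group has order divisible by three and is not solvable. Similarly, when $n-3$ of the differences are made equal, $P$ acquires the roots of the quintic. So $P$ is not solvable. Since its roots are conjugate, none of them is solvable. ∎

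### A.4. Proof of Theorem 1

Lemmas 1–3 show that condition 1 implies condition 2.

To prove that 2 implies 3, split $G$ along clique separators as long as possible. It suffices to show that a noncomplete graph satisfying 2 and having no clique separator is a lens.

Let $T$ be an inclusion-minimal separator. Every node of $T$ has a neighbor in every component of $G-T$, and $T$ contains two nonadjacent nodes. There are exactly two components $C,D$, because three would give $K_{2,3}$. After contracting $C$ and $D$, three independent nodes of $T$ would give $K_{2,3}$, and an induced three-node path in $T$ would give $W_4$. Hence $T$ is the union of two nonempty cliques $A,B$ with no edges between them.

We next find a separator of size two; this step is a variant of [15, Lemma 5.1]. Suppose that $|A|\ge2$, and that $G[C]$ contains two disjoint paths, each leading from a neighbor of $A$ to a neighbor of $B$. Extend them to a partition of $C$ into connected sets $C_1,C_2$. Each $C_i$ has a neighbor in $A$, and every node of $A$ has a neighbor in $C$. So there are distinct $a_1,a_2\in A$ with $a_i$ adjacent to $C_i$. The sets $\{a_1\},C_1,B,D$ contract to a chordless four-cycle, and $C_2\cup\{a_2\}$ is adjacent to all four. This gives $W_4$, a contradiction.

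By Menger's theorem, one node of $C$ therefore meets all such paths. The same holds in $D$, and these two nodes separate $A$ from $B$. So we may choose $T=\{s,t\}$.

Every induced $s$–$t$ path through $C$ has length two. Otherwise, together with an induced path through $D$, it would form a chordless cycle of length at least five. The set $C'$ of common neighbors of $s,t$ in $C$ is a clique, since two nonadjacent ones would give $K_{2,3}$ together with $D$.

A component of $G[C\setminus C']$ cannot be adjacent to both $s$ and $t$, because it would give a longer induced path. Its neighborhood would therefore be a clique separator. Hence $C=C'$. The same argument applies to $D$, and $G$ is a lens.

It remains to prove the statement about rational solutions. Chordal graphs are glued from complete graphs, so their solutions are rational. Every other graph has $C_4$ as an induced minor. By Lemma 2, it suffices to show that the solution for $C_4$ is not rational.

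If it were, $z^*$ would be a rational root of (7). The leading coefficient of (7) is constant, so $z^*$ would be a polynomial in $d$, and by homogeneity a linear form. With $a,b$ the other two nodes, this form would divide

$$e_4=(d_{sa}-d_{ta})^2(d_{sb}-d_{tb})^2.$$

It would then vanish when all $d_e=1$. But there $z^*=4/3$. ∎

### A.5. Proof of Necessity in Theorem 3

Since $u_eR_e\le1$, the optimal weights satisfy $u_e\le1/d_e$. With (3) and uniqueness, this shows that they depend continuously on the samples. They are also semialgebraic. So they are analytic and algebraic on each of finitely many connected open sets whose union is dense.

Suppose that $G$ has a piecewise closed form. Multiplying the minimal polynomials of the pieces and using continuity, we see that each weight is everywhere a root of one solvable polynomial.

*Step 1: this property passes to connected induced subgraphs.* Let $G-v$ be connected. Set $x_1(v)=1/\tau$ and let $\tau\to0$. The weights at $v$ tend to zero. The Kron reduction onto $V\setminus v$ therefore differs by $o(1)$ from the Laplacian of the remaining weights, and those weights are bounded.

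Its resistances on the edges of $G-v$ are at most $d_e$. So every limit point has connected support and satisfies (3) for $G-v$. The remaining weights thus converge to the solution on $G-v$.

Take a solvable equation for one of these weights. Multiply it by the least power of $\tau$ that clears denominators, and let $\tau\to0$. Then fix the other sample values at $v$ so that the resulting polynomial is nonzero. By Lemma 1(b), the corresponding weight on $G-v$ is solvable.

*Step 2: a list of induced subgraphs.* Let $B$ be a block violating the condition of the theorem. We claim that $B$ contains an induced subgraph $F$ of one of these kinds:

- a cycle of length at least five;
- the $2\times3$ grid;
- a 2-connected graph on five nodes, which is noncomplete if $N=1$.

If $B$ is complete, then $N\ge2$ and we take $K_5$. Otherwise, assume that $B$ has no chordless cycle of length at least five. Take an induced path $s,a,t$ and a shortest $s$–$t$ path in $B-a$. Consecutive neighbors of $a$ along the latter path are at distance one or two. So $B$ has a four-node set $Y$ that induces $C_4$ or $K_4$ minus an edge.

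If some node outside $Y$ has two neighbors in $Y$, adding it gives the third kind. Otherwise, by 2-connectivity, $B-Y$ contains a path whose ends are attached to different nodes of $Y$. Take a shortest such path. Its inner nodes have no neighbors in $Y$, so it closes through $Y$ to a chordless cycle, which must have length four.

This four-cycle shares an edge with $Y$. If $Y$ induces $C_4$, we obtain the $2\times3$ grid. Otherwise the shared edge lies in a triangle of $Y$, and the triangle and the four-cycle together give the third kind.

*Step 3: an unsolvable support.* For each $F$ we give data whose optimal support is a graph from Lemma 3, with strict inequality in (3) on the other edges. Except in the last case, all $N$ samples are equal to one vector $x$. Below, $\Lambda$ is a large number.

A 2-connected graph on five nodes with minimum degree at least three is $W_4$, $K_5$ minus an edge, or $K_5$. If it has no five-cycle, it is $K_{2,3}$, possibly with an edge joining the two nodes of degree three. Otherwise it has a five-cycle and a node of degree two. The following cases are therefore exhaustive.

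1. **$F$ is a cycle.** Take $x=0$. Equal weights are optimal.

2. **$F$ is the $2\times3$ grid.** This is a hexagon with a chord $st$. Assign the values $0,\Lambda,2\Lambda,3\Lambda$ along both halves of the hexagon, from $s$ to $t$. Equal weights on the hexagon give $R_{st}\le3(\Lambda^2+2\alpha)<d_{st}$. The support is $C_6$.

3. **$F$ is $K_{2,3}$, possibly with the edge $st$.** Take $x(s)=-\Lambda$, $x(t)=\Lambda$, and zero elsewhere. Equal weights on $K_{2,3}$ give $R_{st}\le2(\Lambda^2+2\alpha)<d_{st}$. The support is $K_{2,3}$.

4. **$F$ has a five-cycle and a node of degree two.** Starting at that node, assign the values $\Lambda\cdot(3,0,2,4,6)$ around the cycle. As $\Lambda\to\infty$, the vector $d/\Lambda^2$ tends to $(9,4,4,4,9)$ on the cycle, and to at least $16$ on every chord. The weights $\frac2{27}(1,3,3,3,1)$ realize these five resistances and give resistance at most $9$ on every chord. Since $\mathcal D_{C_5}$ is open, the support is $C_5$ for large $\Lambda$.

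5. **$F$ is $W_4$, possibly with the rim diagonal $st$.** By scaling, let $\alpha=1/12$. Take $x(s)=-x(t)=1/\sqrt{10}$, and zero elsewhere. Put weight $2$ on the rim, weight $1$ on the spokes at $s,t$, and weight $4$ on the other two spokes. The resistance is $4/15$ on the edges at $s$ or $t$, and $1/6$ on the other two spokes. These values agree with $d$. Also $R_{st}=2/5<17/30=d_{st}$. The support is $W_4$.

6. **$F=K_5$ and $N\ge2$.** Let two samples be the coordinates of a regular pentagon of side $\Lambda$, and let the others be zero. With equal weights on the pentagon, the ratio of diagonal resistance to side resistance is $3/2$. The corresponding ratio of the $d_e$ tends to $(3+\sqrt5)/2>3/2$. The support is $C_5$.

In every case the inequalities are strict, and the cone $\mathcal D$ of the support is open. The same support therefore persists on an open set of samples. By Step 1, the weights are solvable there, and so is the function $z$ of Lemma 3. But $z$ is a root of $P$, which has no solvable root. This contradiction proves the theorem. ∎
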